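\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\DeclareMathOperator{\sgn}{\mathsf{sgn}}
\DeclareMathOperator{\Dg}{\mathsf{diag}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\dm}{\,d\mu}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf Generic Social Balance Fails in the Appraisal--Opinion Interplay Model for Large Groups and Six or More Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interplay model of Liu, Cui, Mei, D\"orfler and Buss, individuals appraise each other according to their agreement on several issues, and then average their opinions with the resulting signed weights. Monte Carlo experiments led to the conclusion that almost every initial condition produces social balance and modulus consensus. We prove that this is false for every number $m\ge 6$ of issues and every sufficiently large number of individuals. From a non-empty open set of initial opinions, more than one seventh of all triads are unbalanced at every time, some pairs switch between friendship and hostility infinitely often, and all opinions and appraisals decay to zero exponentially. The proof constructs a cycle of the rescaled dynamics along which the model's own normalization cancels every unstable mode. The required group size is very large and is not estimated. The cases $2\le m\le 5$ are not settled here.
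\end{abstract}
\begin{keywords}
structural balance, appraisal dynamics, opinion dynamics, attracting cycles
\end{keywords}

\section{INTRODUCTION}

\paragraph{Motivation and problem description}
A model that explains why groups split into two camps should produce the split from typical initial conditions. Liu et al.~\cite{liu} proposed a simple candidate: people like those who agree with them, move towards those they like, and move away from those they dislike. Their convergence analysis assumes that all appraisals stay bounded away from zero. They tested this assumption by simulation and concluded that balance and modulus consensus are reached from almost any initial condition.

Some initial conditions must be excluded, since there are equilibria made of mutually indifferent subgroups. The question is whether the exceptions have measure zero. If they do, homophily and influence alone force balance. We show that in general they do not.

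\paragraph{Literature review}
Social balance goes back to Heider~\cite{heider}. Altafini~\cite{altafini} showed that on a fixed connected signed network, opinions reach bipartite consensus if the network is balanced and vanish otherwise. Marvel et al.~\cite{marvel} and Traag et al.~\cite{traag} proved that balance emerges for typical initial data in continuous-time appraisal models that blow up in finite time. Mei et al.~\cite{mei} removed the blow-up by normalization, introduced the non-vanishing appraisal condition, and examined its genericity numerically.

The interplay model uses the same normalization. Its extension in~\cite{liu2} again relates balance to the non-vanishing condition and gives sufficient conditions. De Pasquale and Valcher~\cite{dpv} study a different map that keeps only the signs of the appraisals, and report a three-agent trajectory that freezes in an unbalanced pattern. In a related model with random pairwise interactions, polarization holds almost surely unless the group starts in mutually orthogonal parts~\cite{alidou}. Non-convergence was recently established for heterogeneous bounded-confidence models~\cite{hegarty,etesami}.

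Our proof borrows three general ideas. Describing agents coupled through inner products by a measure is common in the study of attention dynamics~\cite{gesh}. Switching a delayed feedback on and off to obtain a deadbeat response is the principle of act-and-wait control~\cite{insperger}. That sinks can appear when expanding directions are turned into contracting ones is known from~\cite{newhouse,bdp}. No theorem of these works is used.

\paragraph{Contributions}
We prove that there is an $n_0$ such that, for $n\ge n_0$ individuals and $m\ge6$ issues, an open set of initial conditions never leads to social balance (Theorem~\ref{thm:main}). On this set a fixed fraction of the triads is unbalanced at all times, the sign pattern never settles, and the appraisals vanish. Hence, for such $n$ and $m$, failure has positive probability under the uniform initial distribution used in~\cite{liu}. To the best of our knowledge, no exceptional set of positive measure was known for this model. The model is not modified in any way: only the initial opinions are designed.

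\paragraph{Organization}
Section II recalls the model and introduces a continuum version. Section III constructs an attracting cycle and transfers it to finite groups. Section IV compares the result with the numerical evidence, and Section V concludes.

\section{Notations, Definitions, and Model Set-Up}

\emph{Notations:} Table~\ref{tab:not} lists the general notation. The entry $X_{ij}$ of the appraisal matrix is $i$'s appraisal of $j$, and $G(X)$ is the associated signed network.

\begin{table}[h]
\caption{General notation}\label{tab:not}
\centering
\begin{tabular}{ll}
\hline
$\mathbf 1_n$, $Y_{i*}$ & All-ones vector, $i$th row of $Y$\\
$|X|$, $|x|$ & Entry-wise absolute value of a matrix, Euclidean norm of a vector\\
$\mathbb S$ & Unit sphere of $\mathbb R^6$\\
$\mathbb P$ & $\mathbb R^3/\mathbb R\mathbf 1_3$, with norm $\|z\|=\max_a z_a-\min_a z_a$\\
$\e_1,\e_2,\e_3$ & Standard basis of $\mathbb R^3$ (indices modulo $3$)\\
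$A\asymp B$ & $A=O(B)$ and $B=O(A)$\\
$A^+$ & Value of $A$ at the next time step\\
\hline
\end{tabular}
\end{table}

\begin{definition}[Social balance \cite{heider}]
$G(X)$ satisfies social balance if $X_{ij}X_{jk}X_{ki}>0$ for all $i,j,k$. A triad $\{i,j,k\}$ is \emph{unbalanced} if this product is negative.
\end{definition}

\subsection{Model Description}

\begin{definition}[The interplay model \cite{liu}]
Let $Y(t)\in\mathbb R^{n\times m}$ hold the opinions of $n$ individuals on $m$ issues, where $Y(0)$ has no zero row. The appraisals $X$, the influence weights $W$ and the opinions evolve by
\begin{equation}\label{eq:model}
X^+=\Dg(|Y|\mathbf 1_m)^{-1}YY^\top,\qquad W^+=\Dg(|X^+|\mathbf 1_n)^{-1}X^+,\qquad Y^+=W^+Y .
\end{equation}
The \emph{non-vanishing appraisal condition} is $\liminf_{t}\min_{i,j}|X_{ij}(t)|>0$. \emph{Modulus consensus} means that all rows of $Y$ equal one non-zero vector up to sign.
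\end{definition}

Thus $X^+$ has the signs of $YY^\top$, and
\begin{equation}\label{eq:closed}
Y^+=\mathsf f(Y):=\Dg(|YY^\top|\mathbf 1_n)^{-1}YY^\top Y .
\end{equation}
Since $Y^+_{i*}Y_{i*}^\top>0$, no row ever vanishes and the solution exists for all time.

\subsection{Continuum Version}

In \eqref{eq:closed} all rows are multiplied by the same matrix $S=Y^\top Y/n$ and are then rescaled individually. Let $m=6$, and suppose that the rows are $Px^i/N(x^i)$ for points $x^i\in\mathbb S$. One step later they have the same form, with
\begin{equation}\label{eq:PN}
P^+=SP,\qquad N^+(x)=\tfrac1n\textstyle\sum_j|Y_{j*}Px| .
\end{equation}
Putting $Q=P^\top P$ and replacing the empirical measure of the $x^i$ by a general measure gives the following map.

\begin{definition}[The continuum model]
Let $\mu$ be a non-zero finite measure on $\mathbb S$ with bounded density. A \emph{state} is a pair $(Q,N)$, where $Q$ is a positive definite $6\times6$ matrix and $N$ is a positive even continuous function on $\mathbb S$, extended homogeneously to $\mathbb R^6$. Define $\cF(Q,N)=(Q^+,N^+)$ by
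\begin{equation}\label{eq:cont}
Q^+=QMQMQ,\qquad M=\int\frac{xx^\top}{N(x)^2}\dm,\qquad N^+(x)=\int\frac{|x^\top Qx'|}{N(x')}\dm(x').
\end{equation}
The opinion of the agent $x$ is $y(x)=Q^{1/2}x/N(x)$.
\end{definition}

Multiplying $Q$, $N$ or $\mu$ by positive constants only multiplies $Q^+$ and $N^+$ by constants. We therefore consider states \emph{modulo scaling}, for instance by fixing the trace of $Q$ and one value of $N$. Functions carry the supremum norm.

The measure of $\{x':|x^\top Qx'|\le h\}$ is $O(h)$, uniformly in $x\in\mathbb S$ and locally uniformly in $Q$. Hence \eqref{eq:cont} can be differentiated under the integral, and $\cF$ is $C^1$. Both $\cF$ and its derivative are jointly continuous in the state and in $\mu$, for the total variation norm.

\section{Theoretical Analysis}

We look for a measure $\mu$ for which $\cF$ has an attracting cycle. The difficulty is that $Q$ appears three times in $Q^+$, so perturbations of $Q$ tend to triple at each step. The normalization $N$ opposes them, with a delay of one step. Under special circumstances a mode obeys $e_{t+1}=\Lambda e_t-h\Lambda^2e_{t-1}$. One step with $h=0$, followed by three steps with a given $h$, multiplies it by $\Lambda^4\Phi(h)$, where
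\begin{equation}\label{eq:Phi}
\Phi(h)=1-3h+h^2 .
\end{equation}
So the mode is erased if $h=(3-\sqrt5)/2=0.3819\ldots$

We split the six issues into three planes. As the planes gain and lose importance, groups of agents move from one plane to another. Three times per cycle, almost everybody leaves two of the planes. Tiny groups then dominate these two planes, one after another, and erase a prescribed list of modes.

\subsection{Symmetric States}

Write $x=(x_1,x_2,x_3)\in(\mathbb R^2)^3$, and regard each $x_a$ also as a vector of $\mathbb R^6$. Let $\Gamma$ be the group that applies a symmetry of the square to each plane independently. Put $\h_1=(1,0)$ and $\h_2=(1,1)/\sqrt2$, and let $\h_{aj}$ be the copy of $\h_j$ in plane $a$. Given a small $\delta>0$, a non-zero planar vector has \emph{type} $j$ if it is within angle $\delta$ of $\pm\h_j$ or $\pm\h_j^\perp$. From now on $\mu$ is $\Gamma$-invariant and is supported in a compact invariant set $\Omega$ on which each $x_a$ has a type $j_a$.

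A state is \emph{symmetric} if $Q$ is block diagonal with blocks $q_aI_2$ and $N$ is a $\Gamma$-invariant norm. The map $\cF$ preserves such states. For them $\max_aN(x_a)\le N(x)\le\sum_aN(x_a)$, and we say that $N$ has \emph{defect} at most $\Delta$ if $N(x)\ge(1-\Delta)\sum_aN(x_a)$ for all $x$. Define
\[
u_a=\log N(\h_{a1}),\qquad v_a=\log q_a-2u_a,\qquad \zeta_a=\frac{N(\h_{a1})}{N(\h_{a2})},\qquad \phi_a(x)=\frac{N(x_a)}{\sum_bN(x_b)} .
\]
Modulo scaling, $u$ and $v$ are points of $\mathbb P$; they will behave like a position and a velocity. We call $\phi_a(x)$ the \emph{share} of $x$ in plane $a$. The \emph{moments} are
\[
\ell_{aj}=\int_{j_a=j}\phi_a\dm,\qquad \sigma_{aj}=\int_{j_a=j}\phi_a^2\dm,\qquad \ell_a=\ell_{a1}+\ell_{a2},\qquad \sigma_a=\sigma_{a1}+\zeta_a^2\sigma_{a2}.
\]
We also need
\[
s_a=\tfrac12\int|y_a|^2\dm,\quad L_a=\int|y_a|\dm,\quad \varepsilon_{ab}=\int\min\Big(\frac{|y_a|}{L_a},\frac{|y_b|}{L_b}\Big)\dm,\quad \iota_a=\frac1{\ell_a}\int\phi_a(1-\phi_a)\dm,
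\]
and $\varepsilon=\varepsilon_{12}+\varepsilon_{23}+\varepsilon_{31}$. Always $|y_a|\asymp e^{v_a/2}\phi_a$, so $|y_a|/L_a\asymp\phi_a/\ell_a$. As one of $\phi_a,\phi_b$ is at most $1/2$, we get $\varepsilon_{ab}=O(\iota_a+\iota_b)$. Finally, write $y=y(x)$, $y'=y(x')$, $\varsigma=\sgn\langle y,y'\rangle$, and
\[
d(x)=\int|\langle y,y'\rangle|\dm(x'),\qquad d_a(x)=\int|\langle y_a,y_a'\rangle|\dm(x').
\]

\begin{lemma}[Reduced dynamics]\label{lem:red}
At a symmetric state the following statements hold.
\begin{enumerate}
\item[i)] We have $\frac12|y_a|L_a\le d_a\le d$ and
\begin{equation}\label{eq:add}
\sum_a\int\big(|\langle y_a,y_a'\rangle|-\varsigma\langle y_a,y_a'\rangle\big)\dm(x')=\sum_ad_a-d\le12\,\varepsilon d .
\end{equation}
Hence $N^+$ has defect $O(\varepsilon)$, and both $d_a/d$ and $d^{-1}\int\varsigma\langle y_a,y_a'\rangle\dm(x')$ equal $\phi_a^++O(\varepsilon)$.
\item[ii)] If $N$ has defect at most $\Delta\le1/2$, then, up to errors $O(\Delta+\delta)$, we have $\log s_a=v_a+\log(\sigma_a/2)$ and
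\begin{equation}\label{eq:rec}
u_a^+=u_a+v_a+\log\frac{\ell_{a1}+\sqrt2\zeta_a\ell_{a2}}2,\quad
v_a^+=v_a+2\log\frac{\sigma_a}{\ell_{a1}+\sqrt2\zeta_a\ell_{a2}},\quad
\zeta_a^+=\frac{\ell_{a1}+\sqrt2\zeta_a\ell_{a2}}{\sqrt2\ell_{a1}+\zeta_a\ell_{a2}} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound on $d_a$ follows from invariance under a quarter turn and $|\cos|+|\sin|\ge1$. The upper bound follows by averaging over the signs of the other two components of $y'$. The identity in \eqref{eq:add} is immediate, and each integrand is non-negative. Let $a(x')$ maximize $|y'_a|/L_a$. Then
\[
\sum_b|\langle y_b,y_b'\rangle|-|\langle y,y'\rangle|\le2\sum_{b\ne a(x')}|y_b||y_b'| .
\]
The integral of the right-hand side is at most $2\varepsilon\sum_b|y_b|L_b\le12\varepsilon d$. Since $\phi_a^+=d_a/\sum_bd_b$, statement i) follows.

For ii), on $\Omega$ we have $|y_a|=e^{v_a/2}\zeta_a^{j_a-1}\phi_a\,(1+O(\Delta+\delta))$. The mean of $|\cos|$ between $\h_j$ and the four directions of one type is $1/2$ for type $j$ and $1/\sqrt2$ for the other type. Substitute this into $N^+(\h_{aj})=\sqrt{q_a}\int|\langle\h_j,y_a\rangle|\dm$ and $q_a^+=q_as_a^2$.
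\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Write a perturbation of a symmetric state as $(Q^{1/2}EQ^{1/2},N\xi)$, and let $E_{ab}$ be the $2\times2$ blocks of $E$. With $\Lambda_{ab}=1+s_a/s_b+s_b/s_a$, the derivative of $\cF$ is
\begin{align}
E_{ab}^+&=\Lambda_{ab}E_{ab}-2(s_a^{-1}+s_b^{-1})\int y_ay_b^\top\xi\dm,\label{eq:E}\\
\xi^+(x)&=\frac1{d(x)}\int\big(\varsigma\,y^\top Ey'-|\langle y,y'\rangle|\,\xi(x')\big)\dm(x').\label{eq:xi}
\end{align}
\end{lemma}

\begin{proof}
The matrix $S=Q^{1/2}MQ^{1/2}$ has blocks $s_aI_2$, and $Q^+=QS^2$. Put $Z=-2\int yy^\top\xi\dm$. The product rule gives $E^+=S^{-1}(ES^2+SES+S^2E+ZS+SZ)S^{-1}$, which is \eqref{eq:E}. Differentiating $\log N^+$ gives \eqref{eq:xi}.
\end{proof}

Suppose that a plane has constant moments $\ell_{aj}=\sigma_{aj}=\pi_j$. The last map in \eqref{eq:rec} contracts $\log\zeta_a$ by a factor at most $3-2\sqrt2<1/5$. Let $\zeta_*$ be its fixed point. Then $k=\zeta_*\pi_2/\pi_1$ is a smooth function of $\pi_2/\pi_1$ with positive derivative, and $\zeta_*=(1+\sqrt2k)/(\sqrt2+k)$. At the fixed point, $v_a$ decreases at each step by
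\[
\gamma=2\log\Big(1+\frac{k}{\sqrt2+2k+\sqrt2k^2}\Big),
\]
and $d\gamma/dk\neq0$ for $k\ne1$. We shall also meet the matrices
\begin{equation}\label{eq:B}
B(\alpha,\beta)=\begin{bmatrix}3&-4\beta\\1&-\alpha\end{bmatrix},\quad
(\alpha_1,\beta_1)=\Big(\frac1{1+\sqrt2k},\frac1{1+k\zeta_*}\Big),\quad
(\alpha_2,\beta_2)=\Big(\frac k{k+\sqrt2},1-\beta_1\Big).
\end{equation}
At $k=1$ both pairs equal $(\sqrt2-1,1/2)$, and the eigenvalues are $2.249\ldots$ and $0.336\ldots$

We fix a probability vector $\pi=(\pi_1,\pi_2)$ with $k\ne1$ so close to $1$ that $\alpha_j<1/2$, $\beta_j<0.51$, and each $B(\alpha_j,\beta_j)$ has one eigenvalue in $(2.2,2.3)$ and one in $(0.3,0.4)$. We also fix $c_0\in\mathbb R$ such that replacing $\pi_j$ by $\pi_j+(-1)^jc_0h$ increases $\gamma$ by $h+O(h^2)$.

\subsection{Construction of the Population}

Let $K\ge1000$ be a constant, fixed in the proof of Lemma~\ref{lem:leg}. For a parameter $R\to\infty$, put
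\[
\delta=e^{-R},\qquad V=KR,\qquad T=R^2,\qquad U=VT,\qquad \eta=V/T .
\]
Here $U$, $V$, $\eta$ and $T$ are the scales of position, velocity, acceleration and time. Implied constants never depend on $R$. Those written $O(R)$ do not depend on $K$ either, once $R$ is large.

The first ingredient is a force field that steers $u/U$ between the points $\e_1,\e_2,\e_3$. For functions $\rho_1,\rho_2,\rho_3$ on $\mathbb P$, define
\begin{equation}\label{eq:F}
F_a(z)=\int_{\{w:\ z_a-w_a=\max_b(z_b-w_b)\}}\rho_a(w)\,dw .
\end{equation}

\begin{lemma}[Steering field]\label{lem:steer}
There are smooth functions $\rho_a$ of integral $1$, supported in $\{\|w\|\le1/3\}$ and depending affinely on $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in(\mathbb R^4)^3$, with the following properties. Consider the solution of $\ddot z=-F(z)$ in $\mathbb P$ that starts from $(z,\dot z)=(\e_c,-(1+216/K)\e_c)$.
\begin{enumerate}
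\item[i)] For $\lambda=0$ it moves straight to $\e_c/3$, then stays in $\{\|z\|<3/4\}$ until a time $\tau_c$, at which it equals $(\frac{23}{32}\e_{c+1},\frac54\e_{c+1})$.
\item[ii)] For small $\lambda$, its value at time $\tau_c$ depends only on $\lambda_c$, with an invertible derivative $J_c$ at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinates $z_a-z_b$, $b\ne a$, the function $F_a$ is the distribution function of $\rho_a$. Adding mixed second derivatives to the $\rho_a$ therefore adds to $F$ any smooth field supported in $\{\|z\|\le1/3\}$, without changing the integrals.

Start with bumps $\rho_a$ supported in $\{\|w\|\le1/4\}$. Multiply $F$ by a cutoff with values in $[0,1]$ that is $0$ for $\|z\|\le1/4$ and $1$ for $\|z\|\ge1/3$. On the ray through $\e_c$ the field is then a non-negative multiple of $\e_c$. Two solutions travel inwards along this ray: the one in the statement, and the time reversal of the one through $(\frac{23}{32}\e_c,\frac54\e_c)$. The latter has speed $1$ at $\e_c$. By conservation of energy they enter the force-free region with different speeds.

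Place a weak transverse force in a small disc on each ray, inside that region. To first order the deflection is inversely proportional to the squared speed, so the two solutions leave the disc on different lines. Stop the six solutions shortly afterwards, each at a point lying on no other one. Join the incoming solution of ray $c$ to the outgoing solution of ray $c+1$ by a polygon in general position, inside the force-free region. Round the corners and adjust the speed within small discs, each of which meets only one arc of the three paths. The acceleration along such an arc extends to a smooth field supported in its disc. This proves i).

For ii), choose two more such discs on a straight piece of the $c$th path. In each, add a bump function times a free vector of $\mathbb P$; the two vectors form $\lambda_c$. To first order they give two arbitrary impulses at two different times, and hence arbitrary changes of position and velocity.
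\end{proof}

A \emph{group} with \emph{apex} $w\in\mathbb P$ and types $(j_1,j_2,j_3)$ is a multiple of the law of the direction of $(e^{-w_a'}o_a)_{a=1}^3$. Here $w'$ is uniform in the $\delta$-ball around $w$, and the $o_a$ are independent uniform unit vectors of type $j_a$. A group is $\Gamma$-invariant and has bounded density. On its support, up to factors $1+O(\delta)$,
\begin{equation}\label{eq:share}
\phi_a\ \text{ is proportional to }\ e^{u_a-w_a}\zeta_a^{1-j_a}.
\end{equation}
Unless stated otherwise, the types of a group are random, independent and distributed according to $\pi$. The measure $\mu$ is the sum of the following groups.

\emph{Residents and anchors.} Each plane $a$ has a resident group of mass $1$ and apex $-(U-V/2)\e_a$. It also has an anchor group of mass $\delta^{86}$ and apex $-4U\e_a$.

\emph{Steering groups.} These have apexes $Uw$, where $(w,j_1,j_2,j_3)$ has the density
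\begin{equation}\label{eq:dens}
\eta\Big[\bar\rho(w)\,\pi_{j_1}\pi_{j_2}\pi_{j_3}+\frac{fc_0}4\sum_a(-1)^{j_a}\rho_a(w)\Big].
\end{equation}
The number $f\in[1/2,2]$ is chosen below. The fixed smooth function $\bar\rho\ge0$ is supported in $\{\|w\|\le1/2\}$ and is large enough to make \eqref{eq:dens} non-negative. The total steering mass with $j_a=j$, denoted by $\mathsf m_j$, depends on neither $a$ nor $\lambda$.

\emph{Stacks.} There is one stack for each $c$. Put $(a,b)=(c+1,c+2)$. We call the times $0,\dots,16$ \emph{station steps} and all other times \emph{ordinary}. The steps $0,4,8,12,16$ are \emph{blank}. Let
\[
r_8=r_{10}=16,\qquad r_9=r_{11}=1/16,\qquad r_t=1\ \text{otherwise},\qquad g_t=\sqrt{r_{t+1}/r_t}.
\]
The stack is placed along a \emph{nominal orbit}, defined for $t_0\le t\le t_1$, where $t_0=-\lfloor T/4\rfloor$ and $t_1=\lfloor6(1+130/K)T\rfloor$. This orbit solves \eqref{eq:rec} without errors, with $u(0)=U\e_c$, $v(0)=V\e_c$, each $\zeta$ at its fixed point for $t\le0$, and the following prescribed moments.
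\begin{itemize}
\item In plane $c$, $\ell_{cj}=\sigma_{cj}$ equals $\pi_j+\mathsf m_j$ for $t<0$ and $3\pi_j+\mathsf m_j$ for $t\ge0$.
\item In plane $a$, $\ell_{aj}=\sigma_{aj}$ equals $\pi_j$ for $t<0$ and $\pi_j\delta^{86}$ for $t\ge17$. The same holds in plane $b$.
\item At station steps, $g_t\ell_{aj}=\ell_{bj}=\pi_j\delta^{5t+3}$. Moreover $\sigma_a=\sigma_b$ equals $(\pi_1+\zeta_*^2\pi_2)\delta^{5t+5}$ if $t$ is blank, and $\delta^{5t+4}$ otherwise.
\end{itemize}
By \eqref{eq:rec}, $\zeta_a=\zeta_b=\zeta_*$, $s_a/s_b=e^{v_a-v_b}=r_t$ and $u_a-u_b=O(1)$ throughout. Each blank step lowers $v_a$ by $4R+O(1)$, and each other station step lowers it by $2R+O(1)$. The total is $44R+O(1)$. For $t\ge17$ the ratio of the moments adds $86R+O(1)$ to each increment of the \emph{depth} $D_t=u_c-u_a$. Hence, with $\tau=t/T$,
\begin{equation}\label{eq:depth}
D_t=\begin{cases}
U\,(1+\tau-f\tau^2/2+o(1)),&t_0\le t\le0,\\
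U+tV+O(R),&-1\le t\le17,\\
U\,(1+(1+130/K)\tau-f\tau^2/6+o(1)),&17\le t\le t_1 .
\end{cases}
\end{equation}
At ordinary steps, $(D_{t+1}-D_t)/V$ equals the derivative of the corresponding polynomial up to $o(1)$. By the intermediate value theorem we can fix $f=1+o(1)$ such that
\begin{equation}\label{eq:phase}
D_{t_1}=U+16.25\,V .
\end{equation}
Then $D_t<3U$, and $(u/U,v/V)$ at time $t_0$ tends to $(\frac{23}{32}\e_c,\frac54\e_c)$.

The stack has \emph{layers} $i=0,\dots,16$. A group of layer $i$ \emph{serves plane $a$ with share $\phi$} if, for each triple of types, its apex is chosen so that \eqref{eq:share} gives $\phi_a:\phi_b:\phi_c=\phi:e^{-V}:1-\phi$ on the nominal orbit at time $i$. Serving plane $b$ is defined symmetrically.

Layer $i$ contains two \emph{diluters}, which will dominate $\ell_a$ and $\ell_b$. One serves $a$ with share $g_i\delta^2$ and has mass $\delta^{5i+1}/g_i^2$. The other serves $b$ with share $\delta^2$ and has mass $\delta^{5i+1}$.

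If $i$ is not blank, the layer also contains the \emph{shapers} of Table~\ref{tab:stack}, which will dominate $\sigma_a$ and $\sigma_b$. Their masses, of order $\delta^{5i+4}$, are chosen so that the listed shares contribute $\delta^{5i+4}$ to each of $\sigma_a$ and $\sigma_b$. The nine numbers $\theta_{c1},\theta_{c2},\theta_{c3}\in[1/2,9/10]$ are free parameters. The constant $\theta_*=9(3-\sqrt5)/8<1$ satisfies $\Phi(4\theta_*/9)=0$.

\begin{table}[h]
\caption{The shapers of stack $c$}\label{tab:stack}
\centering
\begin{tabular}{lll}
\hline
Layers & Serving plane $a$ & Serving plane $b$\\
\hline
$1,2,3$ & share $\theta_{c1}$, only type $j_a=1$ & share $1/2$\\
$5,6,7$ & share $\theta_{c2}$, only type $j_a=2$ & share $1/2$\\
$9,10,11$ & \multicolumn{2}{l}{one group serving both, with $\phi_a=\phi_b=\theta_{c3}/2$}\\
$13,14,15$ & share $\theta_*$ & share $\theta_*$\\
\hline
\end{tabular}
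\end{table}

This completes the definition of $\mu$. It depends continuously on $(\theta,\lambda)$ in total variation, and one set $\Omega$ serves for all parameters. The nominal orbits do not depend on $(\theta,\lambda)$.

\subsection{Orbits of the Continuum Model}

Let $\cK_c$ be the set of symmetric states, modulo scaling, such that $(u,v)$ has the nominal value of stack $c$ at time $t_0$, the three $\zeta$'s are within $\delta^{3/4}$ of their nominal values, and $N$ has defect at most $\delta^{3/4}$. This set is convex, and it is compact by the Arzel\`a--Ascoli theorem. It is non-empty: sum suitable combinations of the planar $1$-norm and maximum norm over the planes.

Restrict each $\lambda_c$ to a small fixed closed ball around $0$. A \emph{configuration} consists of $(\theta,\lambda)$ and one state in each $\cK_c$. Its \emph{leg} $c$ is the orbit of $\cF$ that starts from the given state of $\cK_c$ at time $t_0$ and ends at time $t_1+\lfloor\tau_cT\rfloor$. The \emph{residual} $\mathrm{res}_c\in\mathbb P^2$ is the final value of $(u/U,v/V)$ minus its value on $\cK_{c+1}$. All estimates below are uniform over configurations.

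\begin{lemma}[Behavior of a leg]\label{lem:leg}
If $K$ is large enough, then along leg $c$, with $(a,b)=(c+1,c+2)$, the following statements hold.
\begin{enumerate}
\item[i)] For $t\le t_1$, the values $(u,v,\zeta)$ are within $O(\delta^{1/2})$ of the nominal ones. At a station step $t$, all but a fraction $O(\delta)$ of $\ell_a$ comes from the diluter of layer $t$ serving $a$. All but a fraction $O(\delta)$ of $\sigma_a$ comes from the corresponding shaper, or from that diluter if $t$ is blank. The same holds for $b$.
\item[ii)] At ordinary steps every plane has $\ell_{\cdot j}/\ell_\cdot=\pi_j+o(1)$ and $\zeta=\zeta_*+o(1)$. At these steps $\iota_1,\iota_2,\iota_3,\varepsilon$ are $O(\delta)$ for $t\le t_1+17$ and $O(T^{-2})$ afterwards. At station steps $\iota_c,\varepsilon=O(\delta)$.
\item[iii)] Always $\ell_c\asymp\sigma_c\asymp1$, $\ell_a\asymp\ell_b$, $\sigma_a\asymp\sigma_b$ and $\sqrt{\sigma_a}/\ell_a=O(\delta^{-43})$. Outside $0\le t\le t_1+16$ all these moments are of order $1$. For $17\le t\le t_1+16$, both $\min(\phi_a,\phi_c)$ and $\min(\phi_b,\phi_c)$ are at most $\delta^{200}$ on the support of $\mu$. At station steps and at $t=t_1+16$ we have $\Lambda_{ac},\Lambda_{bc}\ge\delta^{-200}$.
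\item[iv)] Always $\|v\|=O(V)$. As $R\to\infty$, $\mathrm{res}_c$ converges to the endpoint in Lemma~\ref{lem:steer} minus its value at $\lambda=0$. If $\mathrm{res}_c=0$, the leg ends in $\cK_{c+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:share}, $\phi_c/\phi_a\asymp e^{D_t-(w_c-w_a)}$. The threshold $w_c-w_a$ equals $U-V/2$ for the resident of $a$, $U+iV+O(R)$ for the groups of layer $i$ serving $a$, and $4U$ for the anchor of $a$. Everything said about $a$ below also applies to $b$.

\emph{Times $t\le t_1$.} Assume inductively that the orbit is close to the nominal one. By \eqref{eq:depth} and \eqref{eq:phase}, $D_t$ is at least $V/4-O(R)$ away from all these thresholds, except that of layer $t$. Groups of the stack serving only $b$ have $\phi_a\le e^{-V+O(R)}$. The resident and anchor of $b$ have $\phi_a\le e^{-U/10}$. The resident and anchor of $c$, the steering groups and the other two stacks have $\phi_a,\phi_b\le e^{-U/10}$. We fix $K$ so large that every bound $e^{-V/4+O(R)}$ arising in this proof is at most $\delta^{200}$.

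Up to shares $\delta^{200}$, plane $a$ therefore holds its anchor, its part of the layers $i\ge t$, and, for $t<0$, its resident. Comparing the masses shows that the groups omitted from the nominal moments have relative weight $O(\delta)$. This gives the fractions in i) and the bounds on the $\iota$'s. At a station step, each of the two diluters of layer $t$ carries all but $O(\delta)$ of the $\ell$ of its own plane and only $O(\delta)$ of the other two. Hence $\varepsilon=O(\delta)$ there as well.

By Lemma~\ref{lem:red}, each step thus adds an error $O(\delta^{3/4})$ to the nominal recursion. Where the moments are constant, errors in $\zeta$ contract and errors in $(u,v)$ accumulate polynomially in $T$. The $17$ station steps amplify errors by a bounded factor. The total is $O(\delta^{1/2})$, which closes the induction.

\emph{Times $t=t_1+i$, $0\le i\le17$.} Induction with \eqref{eq:rec} gives $D_t=U+(16.25-i)V+O(R)$ and $u_a-u_b=O(1)$, and $v$ changes by $O(1)$ per step. So the thresholds are again avoided by $V/4-O(R)$. The layers return one per step, the last one together with the resident. At each of these steps, all but a fraction $O(\delta)$ of the mass in plane $a$ belongs to a single anchor, diluter or resident, whose types have law $\pi$ and whose share is $1-O(\delta)$. At time $t_1$ the depth increment is $-V-130R+o(V)$, so
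\[
v_c-v_a=-V-216R+o(V).
\]
Together with $s_a\asymp e^{v_a}\sigma_a$, this proves i)--iii) up to time $t_1+17$.

\emph{Later times.} Put $z=u/U$, and assume inductively that $(z,v/V)$ is close to the solution in Lemma~\ref{lem:steer}. Then each resident stays in its own plane. The stacks and anchors have total mass $O(\delta)$. The steering apexes have density $O(\eta/U^2)$ in a region of diameter $O(U)$. Their shares tend to $0$ or $1$ exponentially in the distance from the boundaries of the regions in \eqref{eq:F}, scaled by $U$. Thus, for each plane $a'$, we have $\iota_{a'}=O(\eta/U)=O(T^{-2})$, and both $\ell_{a'j}$ and $\sigma_{a'j}$ equal
\[
\pi_j\big(1+\eta\bar F_{a'}(z)\big)+(-1)^j\eta fc_0F_{a'}(z)+O(T^{-2}).
\]
Here $\bar F$ is given by \eqref{eq:F} with $\bar\rho$ in place of the $\rho_a$. These moments vary by $O(\eta/T)$ per step. So each $\zeta$ follows its moving fixed point within $O(\eta/T)$, apart from a geometrically decaying transient. By the choice of $c_0$, and apart from that transient, we have in $\mathbb P$
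\[
z^+-z=T^{-1}\big(v/V+o(1)\big),\qquad (v^+-v)/V=-T^{-1}\big(F(z)+o(1)\big).
\]
This is a consistent Euler scheme for $\ddot z=-F(z)$, and its initial value tends to the one in Lemma~\ref{lem:steer}. Gronwall's inequality closes the induction and gives the limit of $\mathrm{res}_c$.

If $\mathrm{res}_c=0$, then during the last $T/20$ steps $z$ is within $o(1)$ of the segment from $0.6\,\e_{c+1}$ to $0.75\,\e_{c+1}$. There the moments are within $O(\delta)$ of the nominal ones of stack $c+1$, and $\varepsilon=O(\delta)$. So the final defect and the final errors in $\zeta$ are $O(\delta)$, and the final state lies in $\cK_{c+1}$.
\end{proof}

\subsection{Cancellation of the Unstable Modes}

The derivatives along the three legs form a cyclic list of $p=O(T)$ operators. We say that the configuration \emph{closes} if each leg ends at the initial state of the next one. The product of the list is then the monodromy of a cycle of $\cF$.

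The derivatives commute with $\Gamma$, so they preserve its isotypic components. We sort these into \emph{sectors}:
\begin{itemize}
\item the \emph{invariant} sector, where $E$ has diagonal blocks $e_aI_2$;
\item six \emph{internal} sectors $(a,j)$, where the only block of $E$ is $E_{aa}=e\,(2\h_j\h_j^\top-I_2)$;
\item three \emph{cross} sectors $\{a,b\}$, where the only blocks of $E$ are $E_{ab}=E_{ba}^\top$;
\item the remaining components, where $E=0$.
\end{itemize}
In each case $\xi$ lies in the corresponding isotypic component. By Lemma~\ref{lem:lin} only the values of $\xi$ on $\Omega$ affect the next step, so we record $\xi$ only on $\Omega$ and at the points $\h_{aj}$. Each derivative is written in the coordinates attached to its own initial and final states. Error terms in linear formulas are meant in operator norm.

\begin{prop}[Invariant sector]\label{prop:inv}
In the invariant sector, modulo scaling, the derivative along each leg has norm $o(1)$.
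\end{prop}

\begin{proof}
Use the coordinates $e_a$, $\nu_{aj}=\xi(\h_{aj})$ and $\tilde\xi=\xi-\sum_a\phi_a\nu_{aj_a}$ on $\Omega$. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:inv}
e_a^+=3e_a-4\,\frac{\int|y_a|^2\xi\dm}{\int|y_a|^2\dm},\qquad
\nu_{aj}^+=e_a-\frac{\int|\langle\h_j,y_a\rangle|\,\xi\dm}{\int|\langle\h_j,y_a\rangle|\dm}.
\end{equation}
By \eqref{eq:add} and \eqref{eq:xi}, $\xi^+(x)=\sum_a\phi_a^+(x)\,\xi^+(x_a/|x_a|)+O(\varepsilon)$. Hence $\tilde\xi^+=O(\varepsilon+\delta)$.

At an ordinary step we may replace $\xi$ by $\nu_{aj_a}+\tilde\xi$ in \eqref{eq:inv}, at the cost $O(\iota_a)$. Take as variables the four blocks $(\nu_{a1})_a$, $(e_a-2\nu_{a1})_a$, $(\nu_{a1}-\nu_{a2})_a$ and $\tilde\xi$. The first three are the variations of $u$, $v$ and $\log\zeta$. The derivative becomes
\[
\begin{bmatrix}I&I&*&*\\0&I&*&*\\0&0&C_t&*\\0&0&0&0\end{bmatrix}+O(\iota_1+\iota_2+\iota_3+\delta),\qquad \|C_t\|\le1/5,
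\]
with bounded entries $*$. A product of $i$ such triangular matrices has norm $O(i)$, and the errors are $O(T^{-2})$. By Gronwall's inequality, the product over any $O(T)$ consecutive ordinary steps has norm $O(T)$.

Now start leg $c$ with a unit perturbation, and put $(a,b)=(c+1,c+2)$. For $t<0$ the errors are $O(\delta)$. So at $t=0$ all variables are $O(T)$, while $\nu_{c1}-\nu_{c2}$ and $\tilde\xi$ are $O(\delta T)$. Subtract a scaling direction ($E$ scalar, $\xi$ constant) to make $e_c=\nu_{c1}=0$. Since $\iota_c=O(\delta)$, the variables of plane $c$ remain $O(\delta T)$ during the station steps.

It follows that $\xi=O(\delta T)$ on the diluters of the current layer. By Lemma~\ref{lem:leg}~i), $\nu_{aj}^+=e_a+O(\delta T)$. For $12\le t\le16$ we get
\[
e_a(t+1)=3e_a(t)-4\beta_t\,e_a(t-1)+O(\delta^{1/2}T),\qquad(\beta_{12},\dots,\beta_{16})=(0,\theta_*,\theta_*,\theta_*,0),
\]
and the same for $b$. As $\Phi(4\theta_*/9)=0$, both $e_a(16)$ and $e_b(16)$ are $O(\delta^{1/2}T)$. So are all variables at time $17$. At the end of the leg they are $O(\delta^{1/2}T^2)=o(1)$.
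\end{proof}

In the internal and cross sectors perturbations grow at least exponentially in $T$, so approximate cancellation is not enough. The next lemma reduces exact cancellation to one scalar equation.

\begin{lemma}[A scalar criterion]\label{lem:one}
Let $\cC$ be a cone in a Banach space that contains a ball of radius $r$ around a unit vector $\mathbf p$. Let $e^*$ be a bounded functional that is positive on $\cC\setminus\{0\}$. Let $\cP$ and $\cW$ be bounded operators, and suppose that $\cP$ maps $\cC\setminus\{0\}$ into itself. If $\Psi:=e^*\cP\cW\cP\mathbf p=0$, then
\[
\|(\cP\cW)^2\|\le 2(1+1/r)^2\,\|\cW\|^2\,\|\cP\|\,\big\|\cP|_{\ker e^*\cP}\big\| .
\]
\end{lemma}

\begin{proof}
The functional $\psi=e^*\cP/(e^*\cP\mathbf p)$ is non-negative on the ball, so $\|\psi\|\le1/r$. Put $\Pi=\mathbf p\,\psi$. Then $I-\Pi$ maps into $\ker e^*\cP$, and $\Pi\cW\cP\Pi=0$. Hence $\cP\cW\cP=\cP(I-\Pi)\cW\cP+\cP\Pi\cW\cP(I-\Pi)$, and the bound follows.
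\end{proof}

Below, $\cW$ is the product over a window of five station steps, $\cP$ is the product over the rest of the cyclic list, and $e^*$ is the coordinate $e$.

\begin{prop}[Internal sectors]\label{prop:int}
Let $R$ be large and $j\in\{1,2\}$. There is a continuous function $\Psi_{cj}$ of the configuration that is positive if $\theta_{cj}=1/2$ and negative if $\theta_{cj}=9/10$. If the configuration closes and $\Psi_{cj}=0$, the monodromy has spectral radius less than $1$ in the internal sector $(c+1,j)$.
\end{prop}

\begin{proof}
Put $a=c+1$. On $\Omega$ let $\chi(x)$ be $1$ if $x_a$ is near the line of $\h_j$, $-1$ if it is near the line of $\h_j^\perp$, and $0$ if it has the other type. Use the coordinates $e$, $\nu=\xi(\h_{aj})$ and $\tilde\xi=\xi-\nu\chi\phi_a$.

The function $\xi$ is odd under the quarter turn of plane $a$, and under the reflections in the two lines of the other type. So Lemma~\ref{lem:lin} gives, up to $O(\delta)$,
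\[
e^+=3e-4\,\frac{\int|y_a|^2\chi\xi\dm}{\int|y_a|^2\dm},\qquad
\nu^+=e-\frac{\int|y_a|\chi\xi\dm}{2\int|\langle\h_j,y_a\rangle|\dm}.
\]
The same symmetries give
\[
\int|\langle y_a,y_a'\rangle|\,\xi(x')\dm(x')=d_a\big(\chi(x)(e-\nu^+)+O(\delta)\big),
\]
and make the corresponding integrals for the other two planes vanish. By Lemma~\ref{lem:red}~i), the term of \eqref{eq:xi} containing $E$ is $e\,(\chi\phi_a^++O(\varepsilon+\delta))$ where $\chi\ne0$, and $O(|e|)$ elsewhere. Using \eqref{eq:add} for the other term, we find that $\tilde\xi^+=O(T^{-2})$ where $\chi\ne0$, and $\tilde\xi^+=O(|e|)+O(T^{-2})$ where $\chi=0$.

Measure $\tilde\xi$ by
\[
\|\tilde\xi\|_*=\max\Big(T^{2/3}\sup_{\chi\ne0}|\tilde\xi|,\ T^{-2/3}\sup_{\chi=0}|\tilde\xi|\Big).
\]
In this norm each derivative equals $B(\alpha,\beta)\oplus0+O(T^{-2/3})$, with $B$ as in \eqref{eq:B} and
\[
\alpha=\frac{\int|y_a|\chi^2\phi_a\dm}{2\int|\langle\h_j,y_a\rangle|\dm},\qquad \beta=\frac{\int|y_a|^2\chi^2\phi_a\dm}{\int|y_a|^2\dm}.
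\]

The window consists of the steps $4j-4,\dots,4j$ of leg $c$. By Lemma~\ref{lem:leg} and Table~\ref{tab:stack}, the following hold up to $o(1)$:
\begin{itemize}
\item at ordinary steps, $(\alpha,\beta)=(\alpha_j,\beta_j)$;
\item in the window, $\alpha=0$ and $\beta$ takes the values $0,\theta_{cj},\theta_{cj},\theta_{cj},0$;
\item at all other station steps, $0\le\alpha\le1/2$ and $0\le\beta\le0.51$.
\end{itemize}
Let $\cC=\{0\le\nu\le\frac34e,\ \|\tilde\xi\|_*\le e\}$ and $\mathbf p=(1,\frac12,0)$. Outside the window, a non-zero vector of $\cC$ is mapped to one with $e^+\ge1.4e$, $\nu^+/e^+\in[0.2,0.7]$ and $\|\tilde\xi^+\|_*=o(e)$. So these steps preserve $\cC\setminus\{0\}$. By \eqref{eq:Phi},
\[
\cW(e,\nu,\tilde\xi)=81\,\Phi(4\theta_{cj}/9)\,e\cdot(3,1,0)+o(1).
\]
Now $\Phi(2/9)>0>\Phi(2/5)$. Hence $\cW$ maps $\cC\setminus\{0\}$ into itself if $\theta_{cj}=1/2$, and into its negative if $\theta_{cj}=9/10$. So $\Psi_{cj}=e^*\cP\cW\cP\mathbf p$ has the stated signs.

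The ordinary steps form boundedly many stretches, on which each operator is within $o(1)$ of $B(\alpha_j,\beta_j)\oplus0$. Thus $\|\cP\|=O(2.3^p)$. On such a stretch, split a vector into its component along the unstable eigenvector and the spectral complement. This eigenvector is interior to $\cC$. So a non-zero vector whose unstable component is the larger one enters $\pm\cC$ within boundedly many steps, and then ends with $e\ne0$. For vectors of $\ker e^*\cP$ the complement must therefore dominate, except in boundedly many steps, and it shrinks by a factor $0.4$ per step. Hence $\|\cP|_{\ker e^*\cP}\|=O(0.4^p)$. Since $2.3\cdot0.4<1$ and $\|\cW\|=O(1)$, Lemma~\ref{lem:one} completes the proof.
\end{proof}

\begin{prop}[Cross sectors]\label{prop:cross}
Let $R$ be large. There is a continuous function $\Psi_{c3}$ of the configuration that is positive if $\theta_{c3}=1/2$ and negative if $\theta_{c3}=9/10$. If the configuration closes and $\Psi_{c3}=0$, the monodromy has spectral radius less than $1$ in the cross sector $\{c+1,c+2\}$.
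\end{prop}

\begin{proof}
Put $(a,b)=(c+1,c+2)$ and $\Lambda=\Lambda_{ab}$. Let $x^k$ be a coordinate of plane $a$ and $x^l$ a coordinate of plane $b$. Consider the perturbations that transform like $x^kx^l$ under sign changes of the coordinates. The sector is the sum of four such subspaces, permuted by $\Gamma$, so it suffices to treat one. There $E$ has a single pair of entries, equal to $e$, and $\xi$ is odd in $x_a$ and in $x_b$. Lemma~\ref{lem:lin} reads
\begin{equation}\label{eq:cross}
e^+=\Lambda e-2(s_a^{-1}+s_b^{-1})\int y^ky^l\xi\dm,\qquad \xi^+=e\,\Xi-A\xi,
\end{equation}
where $\Xi=d^{-1}\int\varsigma\,(y^ky'^l+y^ly'^k)\dm(x')$ and $A\xi=d^{-1}\int|\langle y,y'\rangle|\,\xi(x')\dm(x')$.

\emph{Basic bounds.} Put $\omega=(s_as_b)^{-1/2}\int|y_a||y_b|\dm\le2$. Let $H\ge1$ be the ratio of the larger to the smaller of $L_a/\sqrt{s_a}$ and $L_b/\sqrt{s_b}$. Note that $L_a/\sqrt{s_a}\asymp\ell_a/\sqrt{\sigma_a}$ and $\omega\asymp(\sigma_a\sigma_b)^{-1/2}\int\phi_a\phi_b\dm$.

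Lemma~\ref{lem:red}~i) gives $|\Xi|\le2(L_a/L_b+L_b/L_a)$. The part of $|\langle y,y'\rangle|$ that is odd in both $y_a'$ and $y_b'$ is at most $\min(|y_a||y_a'|,|y_b||y_b'|)$ in modulus, so $\|A\xi\|\le2\varepsilon_{ab}\|\xi\|$. Therefore
\begin{equation}\label{eq:bounds}
|e^+-\Lambda e|\le3\omega\sqrt\Lambda\,\|\xi\|,\qquad\|\xi^+\|\le4H\sqrt\Lambda\,|e|+2\varepsilon_{ab}\|\xi\| .
\end{equation}
Let $\cC(\kappa)=\{\|\xi\|\le\kappa e\}$. If $\kappa\omega/\sqrt\Lambda$ and $\kappa\varepsilon_{ab}/\Lambda$ are $o(1)$, then \eqref{eq:bounds} shows that
\begin{equation}\label{eq:cone}
\cC(\kappa)\setminus\{0\}\ \text{ is mapped into }\ \cC\big(1+8H/\sqrt\Lambda\big)\setminus\{0\}.
\end{equation}

\emph{Outside the window.} The window consists of the steps $8,\dots,12$ of leg $c$. First exclude also the steps $0\le t\le t_1+16$ of legs $a$ and $b$. At all remaining steps, Lemma~\ref{lem:leg} and Table~\ref{tab:stack} give $H\le H_0$ for a constant $H_0$, and $\omega,\varepsilon_{ab}=o(1)$. So $\cC=\cC(1+8H_0)$ is preserved.

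At the excluded steps of legs $a$ and $b$, Lemma~\ref{lem:leg}~iii) gives $H=O(\delta^{-43})$. It also gives either $\Lambda\ge\delta^{-200}$ or $\omega,\varepsilon_{ab}=O(\delta^{100})$. So $\cC(\delta^{-44})$ is preserved. At the last of these steps $\Lambda\ge\delta^{-200}$, and \eqref{eq:cone} brings this cone back into $\cC$. Hence $\cP$ preserves $\cC\setminus\{0\}$. We take $\mathbf p=(1,0)$.

\emph{Inside the window.} Here $H=O(1)$, $\varepsilon=o(1)$ and $s_a/s_b=r_t+o(1)$. Thus $\xi^+=e\,\Xi+o(1)$, and $\Lambda=\Lambda_*+o(1)$ for $8\le t\le11$, where $\Lambda_*=273/16$. At the blank steps $8$ and $12$ we have $\omega=o(1)$.

To evaluate the feedback at the other three steps, put $p^l=d^{-1}\int\varsigma\,y^ly'^l\dm(x')$, and define $p^k$ likewise. Since $y^+_a=s_ay_a/d$ and $y_b^+=s_by_b/d$,
\[
(y^k)^+(y^l)^+\,\Xi=\frac{s_b}{s_a}\big((y^k)^+\big)^2p^l+\frac{s_a}{s_b}\big((y^l)^+\big)^2p^k .
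\]
By Lemma~\ref{lem:red}~i), the sum of $p^l$ over the two coordinates of plane $b$ is $\phi_b^++o(1)$. Suppose that the next step is $9$, $10$ or $11$. Symmetry and Lemma~\ref{lem:leg}~i) then give
\[
\int\big((y^k)^+\big)^2p^l\dm=\tfrac14\int|y_a^+|^2\big(\phi_b^++o(1)\big)\dm=s_a^+\big(\theta_{c3}/4+o(1)\big),
\]
and similarly for the other term. So for $t=9,10,11$, up to $o(1)$,
\[
e_{t+1}=\Lambda_*e_t-\frac{\theta_{c3}}2\Big(\frac{1+r_t}{r_{t-1}}+\Big(1+\frac1{r_t}\Big)r_{t-1}\Big)e_{t-1}=\Lambda_*e_t-h_*\theta_{c3}\Lambda_*^2\,e_{t-1},
\]
where
\[
h_*=\frac{16^2+16+16^{-1}+16^{-2}}{2\Lambda_*^2}=0.467\ldots
\]
Hence $e_{12}=\Lambda_*^4\,\Phi(h_*\theta_{c3})\,e_8+o(1)$, and $\Phi(h_*/2)>0>\Phi(0.9\,h_*)$. Applying \eqref{eq:cone} at step $12$, we see that $\cW$ maps $\cC\setminus\{0\}$ into itself if $\theta_{c3}=1/2$, and into its negative if $\theta_{c3}=9/10$. So $\Psi_{c3}=e^*\cP\cW\cP\mathbf p$ has the stated signs.

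\emph{Norms.} Each step has norm at most $e^{O(V)}$, so every partial product has norm at most $e^{O(U)}$. Consider the steps $t_0\le t\le t_0/2$ of leg $a$. There $u/U$ is within $o(1)$ of the segment from $0.71\,\e_a$ to $0.87\,\e_a$. By \eqref{eq:share}, stack $a$ and the residents and anchors of $b$ and $c$ have $\phi_a\le e^{-U/10}$. All other groups have $\phi_b\le e^{-U/10}$. So $\omega,\varepsilon_{ab}=O(e^{-U/10})$.

By \eqref{eq:cone}, a non-zero vector with $|e|\ge e^{-U/20}\|\xi\|$ at one of these steps enters $\pm\cC$ and ends with $e\neq0$. Vectors of $\ker e^*\cP$ therefore satisfy the opposite inequality. By \eqref{eq:bounds} they shrink by a factor $e^{-U/30}$ at each of these steps, of which there are at least $T/9$. Thus $\|\cP\|\,\|\cP|_{\ker e^*\cP}\|\le e^{O(U)-UT/270}=o(1)$, and Lemma~\ref{lem:one} applies.
\end{proof}

\subsection{An Attracting Cycle and Persistent Imbalance}

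\begin{thm}[Attracting cycle]\label{thm:cycle}
For large $R$ there are parameters $(\theta,\lambda)$ for which $\cF$ has a cycle of symmetric states, made of three legs, whose monodromy modulo scaling has spectral radius less than $1$ on the space of all perturbations.
\end{thm}

\begin{proof}
The configurations form a compact convex set. Choose continuous retractions of the ambient Banach space onto the sets $\cK_c$; they exist by Dugundji's extension theorem. Map a configuration to a new one as follows.
\begin{itemize}
\item Replace the state in $\cK_{c+1}$ by the retraction of the final state of leg $c$.
\item Replace $\lambda_c$ by $\lambda_c-J_c^{-1}\mathrm{res}_c$. By Lemmas~\ref{lem:steer} and~\ref{lem:leg}~iv), this stays in the ball if the ball was chosen small and $R$ is large.
\item Replace $\theta_{ci}$ by the point of $[1/2,9/10]$ nearest to $\theta_{ci}+\Psi_{ci}$.
\end{itemize}
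This map is continuous, so it has a fixed point by Schauder's theorem. There all residuals vanish, and by Lemma~\ref{lem:leg}~iv) the configuration closes. The signs of $\Psi_{ci}$ exclude the endpoints of $[1/2,9/10]$, so all nine $\Psi_{ci}$ vanish. Propositions~\ref{prop:inv}--\ref{prop:cross} now cover the invariant, internal and cross sectors.

In the remaining components $E=0$ and $\xi^+=-A\xi$, with $A$ as in \eqref{eq:cross}. This is a Markov operator whose kernel is continuous, and is positive for every $x$ and $\mu$-almost every $x'$. By compactness it strictly contracts the oscillation $\max\xi-\min\xi$. Here $\xi$ has zero average over $\Gamma$, so the oscillation is equivalent to the supremum norm. Hence the spectral radius is less than $1$ in these components too.
\end{proof}

Fix $R$ and such a cycle $(\bar Q_t,\bar N_t)$, indexed periodically by $t\ge0$, with opinions $\bar y_t$. Normalize $\mu$ to be a probability measure.

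\begin{prop}[Finite groups]\label{prop:fin}
For every $\epsilon>0$ there is an $n_0$ with the following property. For all $n\ge n_0$ and $m\ge6$ there are points $x^1,\dots,x^n\in\mathbb S$ and a non-empty open set $\mathcal O\subset\mathbb R^{n\times m}$ such that
\begin{enumerate}
\item[i)] the empirical measure of the $x^i$ is within $\epsilon$ of $\mu$ in the Wasserstein-$1$ distance;
\item[ii)] for every $Y(0)\in\mathcal O$ and every $t$, after multiplying $Y(t)$ by a positive number and on the right by an orthogonal matrix, each row $Y_{i*}(t)$ is within $\epsilon$ of $(\bar y_t(x^i),0)$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\cF$ is $C^1$, Theorem~\ref{thm:cycle} shows that its period map is a local contraction in an equivalent norm. Hence a sequence of states stays as close to the cycle as we wish, provided that it starts close enough and obeys $\cF$ with small enough errors while it is near the cycle. For all large $n$ we can choose points $x^i$ whose empirical measure is as close to $\mu$ as required.

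Let first $m=6$, and let the rows of $Y(0)$ be close to $\bar y_0(x^i)$. Put $P_0=\bar Q_0^{1/2}$ and $N_0=\bar N_0$, and define $P_t,N_t$ by \eqref{eq:PN}. After a small displacement of the $x^i$, the rows of $Y(t)$ are $P_tx^i/N_t(x^i)$, up to factors close to $1$ at $t=0$. So $(P_t^\top P_t,N_t)$ obeys \eqref{eq:cont} with the empirical measure in place of $\mu$, up to a small error in the first step.

Each $N_t$ is a norm. Near the cycle, the integrands in \eqref{eq:cont} therefore have uniformly bounded Lipschitz constants. Replacing the empirical measure by $\mu$ thus causes a uniformly small error. So the states stay near the cycle, and the polar decomposition of $P_t$ gives ii).

For $m>6$, rotate the columns so that $Y=[Y_1,Y_2]$, where $Y_1^\top Y_2=0$ and $Y_1$ carries the six largest singular values. Put $\varrho=\|Y_2\|/\|Y_1\|$. Then
\[
Y^+=\Dg(|YY^\top|\mathbf 1_n)^{-1}\,[\,Y_1Y_1^\top Y_1,\ Y_2Y_2^\top Y_2\,].
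\]
Suppose that $Y_1$ is near the cycle in the sense of ii) and $\varrho$ is small. After a further rotation within $O(\varrho^3)$ of the identity, we have $\varrho^+=O(\varrho^3)$ and $Y_1^+=\mathsf f(Y_1)+O(\varrho^2)\|Y_1\|$. The constants may depend on $n$, $m$ and the cycle.

Apply the previous argument to $Y_1(t)$. The error at time $t$ displaces the $x^i$ by $O(\varrho_t^2)$ and multiplies the rows by factors $1+O(\varrho_t^2)$ for one step. If $Y(0)$ is close enough to the matrix with rows $(\bar y_0(x^i),0)$, then $\sum_t\varrho_t^2$ is as small as we wish. By induction on $t$, the states again stay near the cycle.
\end{proof}

\begin{thm}[Persistent imbalance on an open set]\label{thm:main}
There is an integer $n_0$ such that, for all $n\ge n_0$ and $m\ge6$, there is a non-empty open set $\mathcal O\subset\mathbb R^{n\times m}$ with the following properties. For every $Y(0)\in\mathcal O$, the solution of \eqref{eq:model} satisfies:
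\begin{enumerate}
\item[i)] at every time $t\ge1$, more than $1/7$ of all triads of $G(X(t))$ are unbalanced;
\item[ii)] $Y(t)$ and $X(t)$ converge to zero exponentially;
\item[iii)] for some pair $i\ne j$, the appraisal $X_{ij}(t)$ changes sign infinitely often.
\end{enumerate}
In particular, social balance is never reached, the opinions do not converge to modulus consensus, and the non-vanishing appraisal condition fails.
\end{thm}

\begin{proof}
We prove strict versions of the three properties at the finitely many states of the cycle. They pass to finite groups by Proposition~\ref{prop:fin} with a small $\epsilon$.

For i), let $\mathcal S$ be the operator on real $L^2(\mu)$ with kernel $\sgn(x^\top\bar Q_tx')$. It is self-adjoint, and the squares of its eigenvalues sum to $1$. It commutes with the simultaneous quarter turn of the three planes. Eigenfunctions with non-zero eigenvalue are odd, so on them the square of this quarter turn is $-I$. Each non-zero eigenvalue therefore has even multiplicity, and so has modulus at most $1/\sqrt2$. Hence $\operatorname{tr}\mathcal S^3\le1/\sqrt2$.

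This trace is the mean sign of the product of the three inner products in a random triple. So the product is negative with probability at least $(1-1/\sqrt2)/2>1/7$. The open set of triples where it is below a suitable negative constant still has measure more than $1/7$. For small $\epsilon$, more than $n^3/7$ ordered triples of individuals thus have a negative product. Such a triple has distinct members, and i) follows.

For ii), $\mu$ has a density, so the opinions are not concentrated on a line. The ratio
\[
\Big|\int\langle y,y'\rangle\,y'\dm(x')\Big|\Big/\int|\langle y,y'\rangle|\,|y'|\dm(x')
\]
is therefore less than $1$, uniformly over $x\in\mathbb S$ and over the cycle. For small $\epsilon$, the corresponding ratio for the finite group is at most a constant $\vartheta<1$. By \eqref{eq:closed}, the largest Euclidean norm of a row of $Y$ shrinks by the factor $\vartheta$ at each step. Finally, $|X^+_{ij}|\le\max_k|Y_{jk}|$.

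For iii), consider the resident of plane $a=c+1$ along leg $c$, and recall that $|y_a|\asymp e^{v_a/2}\phi_a$. At time $t_0$ its opinions lie within angle $o(1)$ of plane $a$. At time $0$ they lie within angle $o(1)$ of plane $c$. Take two small patches of this group with nearly equal directions in plane $a$ and nearly opposite directions in plane $c$. The inner products between them are positive at time $t_0$ and negative at time $0$, in every period. For small $\epsilon$, each patch contains one of the $x^i$.
\end{proof}

\begin{remark}
The finite group needs no symmetry, and its initial opinions can be perturbed in every direction. The model is invariant under positive scaling, so $\mathcal O$ can be taken inside $(-1,1)^{n\times m}$. For $n\ge n_0$ and $m\ge6$, the behavior in Theorem~\ref{thm:main} thus has positive probability when the initial opinions are independent and uniform on $[-1,1]$, or independent and Gaussian.
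\end{remark}

\section{Relation to the Numerical Validation}

The experiment in~\cite{liu} uses $27000$ random initial conditions with $n=9$ and $m=4$, and finds no vanishing appraisal. Theorem~\ref{thm:main} does not contradict this observation, which concerns a smaller system. Moreover, sampling can bound a failure probability but cannot show that it is zero. What the theorem refutes is the general conclusion that balance is reached from almost every initial condition.

Our proof uses no simulation, and the example is not suited to one. The lightest group has relative mass of order $e^{-86R}$, so $n_0$ is enormous. We give no estimate of $n_0$ or of the measure of $\mathcal O$. The result is compatible with balance being overwhelmingly likely for random initial opinions.

\section{Conclusion}

For six or more issues and sufficiently large groups, homophily and influence in the interplay model do not force social balance, even after a set of measure zero is discarded. An open set of initial opinions leads to endless realignment, during which a fixed fraction of the triads stays unbalanced and all opinions fade. The construction uses three planes of issues, and it does not decide whether balance holds almost everywhere for $2\le m\le5$ or for small groups. It would also be interesting to know whether the same cancellation occurs in the person-to-person homophily model of~\cite{mei}.

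\end{document}
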